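# How Accurate Must Bearings Be? A Logarithmic Threshold for Collision-Free Tracking of Dense Euler–Lagrange Formations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the worst-case bearing error under which a dense formation of uncertain Euler–Lagrange agents can follow translating leaders while keeping a safety distance. The followers know the target shape, communicate with their neighbors, and measure only bearings and their own biased velocities. The formation fills a uniform domain with spacing of order $h$, and its graph joins or triangulates nearby agents. Let $\Lambda\gg h$ be the largest distance from a follower to its nearest leader.

We design a distributed, model-free law that tolerates bearing errors of size $c/\log(\Lambda/h)$ with bounded rate. It keeps all pairs apart under bounded disturbances, for arbitrary initial velocities and for initial position errors up to a bound independent of the number $n$ of agents. It converges to the target when the sensing and velocity-estimation errors vanish. Conversely, bearing errors of size $C/\log(\Lambda/h)$, with an arbitrarily small velocity bias and a bounded disturbance, defeat every deterministic controller that converges with bounded signals in the unperturbed case, even a centralized one measuring all bearings. For a bounded number of leaders, the threshold is therefore $\Theta(1/\log n)$.

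## 1. Introduction

Bearing-based formation control maintains a geometric pattern through the directions between agents. It rests on bearing rigidity and bearing localizability (Zhao and Zelazo, 2016a,b), and it has been extended to moving formations with bearing-only sensing (Zhao et al., 2019). Since a bearing carries no range information, collision avoidance is a central difficulty, and it is often assumed rather than proved.

Cheng et al. (2025) obtained a collision-free tracking guarantee for uncertain Euler–Lagrange followers that measure exact relative positions. Their condition bounds $\sqrt n\,(\|\tilde q_f(0)\|+\bar D/\lambda_{\min}(\mathcal B_{ff}))$ by the available clearance. Here $\tilde q_f$ is the position error, $\bar D$ measures the other initial errors, and $\mathcal B_{ff}$ is the follower block of the bearing Laplacian. If all followers start with errors of comparable size, these must be $O(1/n)$ times the spacing. Song et al. (2026a) achieved local practical tracking without communication, using exact bearings and bearing rates. Song et al. (2026b) obtained a global result for planar double integrators, assuming that no collision occurs.

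Less is known about inaccurate bearings in large formations. The sensitivity bound of Zhao and Zelazo (2016b) requires the sum of all bearing errors to be below a multiple of $\lambda_{\min}(\mathcal B_{ff})$. When the leaders have a bounded number of edges, testing with a common translation of the followers shows that this eigenvalue is $O(1/n)$. The bound then covers errors of size $O(n^{-2})$ per edge. Scaling laws are known for other measurement models, including random errors in relative positions (Barooah and Hespanha, 2009) and bounded errors in distances (Javanmard and Montanari, 2013). These results leave open whether a large bearing-driven formation really needs very accurate sensors and very accurate deployment.

In this paper, we answer this question for dense formations in three steps. First, we design a distributed observer and control law whose safety guarantee is governed by a maximum-norm condition number instead of $\lambda_{\min}(\mathcal B_{ff})$ (Theorem 1). Second, we prove that this number is $O(\log(\Lambda/h))$ for dense formations with short-range sensing, in every dimension and for every placement of two or more leaders (Theorem 2). Finally, we prove a matching impossibility result for all deterministic controllers that settle on the target in the unperturbed case (Theorem 3). In this class, neither long-range sensing nor centralized computation improves the order of the tolerance.

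Several ingredients come from elsewhere. Theorem 2 is a discrete bearing counterpart of the logarithmic estimates of John (1961) and Reimann (1976), and its proof uses the standard chaining of balls in uniform domains (Martio and Sarvas, 1979; Jones, 1980). Maps that turn every chord by a bounded angle, such as the radial map used below, were studied by Kovalev (2007). Javanmard and Montanari (2013) also derive a lower bound from a smooth deformation. Maximum-norm reconstruction from directions appears in Sim and Hartley (2006). Our barrier gains follow funnel and prescribed-performance control (Ilchmann et al., 2002; Bechlioulis and Rovithakis, 2008), applied on edges by Lee et al. (2022) and to bearing errors by Song et al. (2026b).

Section 2 introduces the model and the problem, Section 3 contains the results and proofs, and Section 4 treats a lattice example.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, $B(y,\rho)$ is a closed ball, and $\log$ is the natural logarithm. For $u=\mathrm{col}(u_1,\dots,u_n)$, write $u_{ij}=u_i-u_j$. For $a\ne0$, let $\mathcal P_a=I_d-aa^T/\|a\|^2$. For nonzero $a,b$,

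$$\|\mathcal P_a-\mathcal P_b\|=\|\mathcal P_ab\|/\|b\|=\sin\angle(a,b).\tag{1}$$

## 2. Preliminaries and Problem Formulation

### 2.1. Graph Theory and Formation

Consider $n$ agents in $\mathbb R^d$, $d\ge2$, divided into a set $\mathcal V_l$ of $n_l\ge2$ leaders and a nonempty set $\mathcal V_f$ of followers. They sense and communicate over a fixed undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with neighbor sets $\mathcal N_i$. Sums over $\mathcal E$ count each edge once.

The target is $q_i^*(t)=p_i+\int_0^tv_c$, where the points $p_i$ are distinct and $v_c$ is the common velocity of the leaders. The leaders satisfy $q_i=q_i^*$. Put

$$\ell_{ij}=\|p_{ij}\|,\qquad \ell_*=\min_{i\ne j}\ell_{ij},\qquad \Lambda=\max_{i\in\mathcal V_f}\min_{a\in\mathcal V_l}\ell_{ia}.$$

The tracking error is $\tilde q=q-q^*$, and $x=p+\tilde q$ is the configuration in the leaders' frame. The bearings are $g_{ij}=q_{ij}/\|q_{ij}\|=x_{ij}/\|x_{ij}\|$. The error lies in

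$$\mathcal U=\{u\in\mathbb R^{dn}:u_a=0\text{ for all }a\in\mathcal V_l\}.$$

**Definition 1 (Distortion and Bearing Residual).** For $u\in\mathcal U$ and a configuration $x$ of distinct points, let

$$\mathsf S(u)=\max_{i\ne j}\frac{\|u_{ij}\|}{\ell_{ij}},\qquad \mathsf T_x(u)=\max_{(i,j)\in\mathcal E}\frac{\|\mathcal P_{x_{ij}}u_{ij}\|}{\ell_{ij}}.$$

The *condition number* of the formation is $\kappa=\sup_{u\in\mathcal U\setminus\{0\}}\mathsf S(u)/\mathsf T_p(u)$.

The distortion $\mathsf S$ is a norm on $\mathcal U$, and $\mathsf T_x\le\mathsf S$. For all pairs of agents, whether or not they are neighbors,

$$(1-\mathsf S(\tilde q))\,\ell_{ij}\le\|q_{ij}\|\le(1+\mathsf S(\tilde q))\,\ell_{ij}.\tag{2}$$

**Remark 1.** The quadratic form of $\mathcal B_{ff}$ is $\sum_{\mathcal E}\|\mathcal P_{p_{ij}}u_{ij}\|^2$ on $\mathcal U$. Hence $\kappa<\infty$ exactly when $\mathcal B_{ff}$ is nonsingular, which is the localizability condition used by Cheng et al. (2025). In that case $p$ is determined by the desired bearings and the leaders' positions. We assume that it has been computed in advance, and that follower $i$ stores $p_i$ and $\ell_{ij}$ for $j\in\mathcal N_i$.

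### 2.2. Euler–Lagrange Systems

Each follower obeys

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+D_i(q_i)\dot q_i+G_i(q_i)=\tau_i+f_i(t),\tag{3}$$

with input $\tau_i$ and disturbance $f_i$. The coefficients are unknown and locally Lipschitz, and we require two properties.

*Property 2.1:* $M_i$ is symmetric and $\underline mI_d\le M_i\le\overline mI_d$ for unknown constants $\underline m,\overline m>0$.

*Property 2.2:* $D_i$ and $G_i$ are bounded, and $C_i$ is bounded on bounded sets of velocities, uniformly in $q_i$.

### 2.3. Problem Formulation

The available measurements are

$$\hat g_{ij}=g_{ij}+e_{ij}(t)\quad((i,j)\in\mathcal E),\qquad \nu_i=\dot q_i+b_i(t)\quad(i\in\mathcal V_f).\tag{4}$$

We take $e_{ji}=-e_{ij}$. Neighbors with separate sensors can arrange this by exchanging readings and using $(\hat g_{ij}-\hat g_{ji})/2$. No position, range or bearing rate is measured. Follower $i$ also has an estimate $\hat v_i(t)$ of $v_c(t)$.

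**Assumption 1.** The signals $e_{ij},b_i,\hat v_i,v_c$ are bounded and Lipschitz, and $f_i$ is bounded and measurable. For known constants $\delta,\bar w>0$,

$$\|e_{ij}(t)\|\le\delta,\qquad \|\hat v_i(t)-v_c(t)-b_i(t)\|\le\bar w.$$

All other bounds and all Lipschitz constants are arbitrary and unknown.

**Remark 2.** For safety alone, $\hat v_i=0$ is allowed. If $v_c$ is a bounded output of a known linear system, one may use the distributed observer of Cheng et al. (2025), for which $\hat v_i-v_c\to0$ under their assumptions. Projecting its output onto a ball known to contain $v_c$ makes $\bar w$ independent of $n$.

**Problem 1.** Given a safety distance $\gamma\in(0,\ell_*)$, determine for which $\delta$ there is a controller that maintains $\|q_{ij}(t)\|\ge\gamma$ for all $i\ne j$ and $t\ge0$ under Assumption 1, and that achieves $\tilde q\to0$ with bounded velocities and inputs in the unperturbed case.

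Our design uses a quantitative form of localizability. For $\alpha\ge1$, define the norm

$$\mathsf N(u)=\max\{\mathsf S(u),\alpha\mathsf T_p(u)\}.$$

For dense formations we will take $\alpha=1$, so that $\mathsf N=\mathsf S$.

**Assumption 2.** There are $\alpha,K\ge1$ and $r\in(0,1)$ such that

$$\mathsf N(u)\le K\,\mathsf T_x(u)\tag{5}$$

for all $u\in\mathcal U$ and all $x\in p+\mathcal U$ with $\mathsf N(x-p)\le r$.

**Lemma 1.** *If $\kappa<\infty$, then Assumption 2 holds with $\alpha=\kappa$, $K=2\kappa$ and any $r\le1/3$.*

*Proof.* Here $\mathsf N=\kappa\mathsf T_p$. Let $\mathsf N(x-p)\le r$. By (1) and (2), on every edge,

$$\|\mathcal P_{x_{ij}}-\mathcal P_{p_{ij}}\|\le\frac{r}{(1-r)\kappa}\le\frac1{2\kappa}.$$

Thus $\mathsf T_p(u)\le\mathsf T_x(u)+\mathsf S(u)/(2\kappa)\le\mathsf T_x(u)+\mathsf T_p(u)/2$, which gives (5). ∎

## 3. Main Results

We first construct an observer for the current configuration and use it to design the control law. We then estimate $K$ for dense formations, and finally show that the resulting tolerance has the optimal order.

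### 3.1. Distributed Observer

Under Assumption 2, fix $r_0\in(0,r)$, suppose that

$$\delta\le\frac{r_0}{6K},\tag{6}$$

and set

$$k_0=\frac{48\alpha\bar w}{(r-r_0)\ell_*},\qquad \eta=\frac{(r-r_0)\ell_*}{8\alpha}.$$

Let $\mu(t)$ decrease linearly from $2$ to $3\delta$ on $[0,1/k_0]$ and then remain constant. Let $k(t)$ be zero on $[0,1/k_0]$, increase linearly to $k_0$ on $[1/k_0,2/k_0]$, and then remain constant.

Follower $i$ estimates $x_i$ by

$$\dot z_i=-k(t)(z_i-p_i)-\sum_{j\in\mathcal N_i}\frac{\mathcal P_{\hat g_{ij}}z_{ij}}{\mu(t)^2\ell_{ij}^2-\|\mathcal P_{\hat g_{ij}}z_{ij}\|^2},\qquad z_i(0)=p_i,\tag{7}$$

and $z_a=p_a$ for the leaders. The first term is the velocity that will be commanded relative to the leaders. The sum is the localization protocol of Zhao and Zelazo (2016b) with barrier weights. We consider solutions on which the denominators are positive, as they are at $t=0$.

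**Lemma 2.** *Suppose that Assumptions 1 and 2 and condition (6) hold. Let $z$ solve (7) on $[0,t_1)$, $t_1\le\infty$, along a continuously differentiable motion with $\mathsf N(\tilde q)\le r$. Put $\epsilon=z-x$.*

*(i) The error $\epsilon$ is bounded, and $\mathsf N(\epsilon)\le6K\delta$ for $t\ge1/k_0$.*

*(ii) If $\dot x$ is bounded, then the denominators in (7) are bounded away from zero and $\dot z$ is bounded.*

*(iii) If in addition $t_1=\infty$, all $e_{ij}\to0$, and $w:=\dot x+k(z-p)\to0$, then $\epsilon\to0$.*

*Proof.* (i) Since $\mathcal P_{\hat g_{ij}}g_{ij}=-\mathcal P_{\hat g_{ij}}e_{ij}$, equations (1) and (2) give

$$\|\mathcal P_{\hat g_{ij}}-\mathcal P_{x_{ij}}\|\le\delta,\qquad \|\mathcal P_{\hat g_{ij}}x_{ij}\|\le2\|e_{ij}\|\ell_{ij}.$$

Inserting the first bound in (5) and using $K\delta\le1/6$, we obtain

$$\mathsf N(u)\le\frac65K\max_{\mathcal E}\frac{\|\mathcal P_{\hat g_{ij}}u_{ij}\|}{\ell_{ij}},\qquad u\in\mathcal U.\tag{8}$$

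As $\|\mathcal P_{\hat g_{ij}}z_{ij}\|<\mu\ell_{ij}$, it follows that $\mathsf N(\epsilon)\le\frac65K(\mu+2\delta)$. This proves (i) and shows that $z$ is bounded.

(ii) Define

$$\xi_{ij}=\frac{\mathcal P_{\hat g_{ij}}z_{ij}}{\mu\ell_{ij}},\qquad \bar\xi_{ij}=\frac{\mathcal P_{\hat g_{ij}}x_{ij}}{\mu\ell_{ij}},$$

$$E(t,z)=-\frac12\sum_{\mathcal E}\log(1-\|\xi_{ij}\|^2),\qquad W=\sum_{\mathcal E}\frac1{1-\|\xi_{ij}\|^2}.$$

Then $\|\xi_{ij}\|<1$, $\|\bar\xi_{ij}\|\le2/3$ and $E\le W$. Equation (7) reads $\dot z=-k(z-p)-\nabla E$, with the gradient taken in the follower variables.

Since $\dot x$ is bounded, (2) and Assumption 1 show that $\mathcal P_{\hat g_{ij}}$ is Lipschitz in time. Hence $|\partial_tE|\le c_1W$, and almost everywhere

$$\dot E\le c_1W+c_2\|\nabla E\|-\|\nabla E\|^2$$

for some constants $c_1,c_2$.

We now use the fact that the true configuration lies strictly inside the barriers. We have

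$$\xi_{ij}^T(\xi_{ij}-\bar\xi_{ij})\ge\|\xi_{ij}\|^2-\tfrac23=\tfrac13-(1-\|\xi_{ij}\|^2),$$

and therefore

$$\epsilon^T\nabla E=\sum_{\mathcal E}\frac{\xi_{ij}^T(\xi_{ij}-\bar\xi_{ij})}{1-\|\xi_{ij}\|^2}\ge\frac W3-|\mathcal E|.\tag{9}$$

By (i), this gives $E\le W\le c_3(1+\|\nabla E\|)$. Thus $\dot E<0$ whenever $E$ exceeds a fixed constant. So $E$ is bounded, which proves (ii).

(iii) We have $\dot\epsilon=-\nabla E-w$ and $\xi_{ij}^T(\xi_{ij}-\bar\xi_{ij})\ge\|\xi_{ij}-\bar\xi_{ij}\|^2-2\|\bar\xi_{ij}\|$. The identity in (9) then yields

$$\frac12\frac{d}{dt}\|\epsilon\|^2\le-\sum_{\mathcal E}\|\xi_{ij}-\bar\xi_{ij}\|^2+2W\max_{\mathcal E}\|\bar\xi_{ij}\|+\|\epsilon\|\|w\|.$$

By (8), the sum is at least $c_4\|\epsilon\|^2$ for some $c_4>0$. The last two terms tend to zero, because $W$ and $\epsilon$ are bounded and $\|\bar\xi_{ij}\|\le2\|e_{ij}\|/\mu$. Hence $\epsilon\to0$. ∎

### 3.2. Formation Tracking Control

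Define

$$\zeta_i=\hat v_i-k(t)(z_i-p_i),\qquad s_i=\nu_i-\zeta_i,$$

$$\psi_i(t)=\|s_i(0)\|\exp(-\|s_i(0)\|t/\eta),\qquad \varphi_i=\bar w+\psi_i.$$

Note that $\int_0^\infty\psi_i\le\eta$. The control law is

$$\begin{aligned}\tau_i&=-\left(\frac1{\varphi_i^2-\|s_i\|^2}+\frac{\beta_i}{\|s_i\|+\exp(-t)}\right)s_i,\\ \dot\beta_i&=\frac{\|s_i\|^2}{\|s_i\|+\exp(-t)},\qquad\beta_i(0)=0.\end{aligned}\tag{10}$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (6) hold. Let $\mathsf N(\tilde q(0))\le r_0$, with arbitrary initial velocities. Then the closed loop (3), (7), (10) has a unique solution on $[0,\infty)$. Its velocities, inputs and controller states are bounded, and*

$$\mathsf S(\tilde q(t))<r,\qquad \|q_{ij}(t)\|>(1-r)\ell_{ij}\qquad(i\ne j,\ t\ge0).$$

*If all $\hat v_i-v_c-b_i\to0$, then $\limsup_{t\to\infty}\mathsf S(\tilde q)\le6K\delta$. If also all $e_{ij}\to0$, then $\tilde q\to0$ and $\dot{\tilde q}\to0$.*

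*Proof.* Let $\mathcal O$ be the relatively open set of times $t\ge0$ and states on which $\mathsf N(\tilde q)<r$ and all denominators in (7) and (10) are positive. It contains the initial point. On $\mathcal O$, the right-hand side is locally bounded, measurable in time and locally Lipschitz in the state. Let $[0,t_1)$ be the interval of the unique maximal solution in $\mathcal O$.

We first bound the distortion. From (4),

$$\dot{\tilde q}=-k\tilde q-k\epsilon+w,\tag{11}$$

where $w_i=s_i+\hat v_i-v_c-b_i$ for followers and $w_i=0$ for leaders. Thus $\|w_i\|\le2\bar w+\psi_i$, with $\psi_i=0$ for leaders. Lemma 2(i) gives $\mathsf N(\epsilon)\le r_0$ whenever $k>0$.

Put $\Phi(t,t')=\exp(-\int_{t'}^tk)$. Then

$$\int_0^t\Phi(t,t')k(t')\,dt'=1-\Phi(t,0),\qquad\int_0^t\Phi(t,t')\,dt'\le\frac3{k_0}.$$

The norm $\mathsf N$ is the maximum of finitely many seminorms $\pi$, each satisfying $\pi(u)\le\alpha(\|u_i\|+\|u_j\|)/\ell_*$ for some pair $i,j$. Variation of constants in (11) gives, for each of them,

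$$\pi(\tilde q(t))\le r_0\Phi(t,0)+r_0(1-\Phi(t,0))+\frac\alpha{\ell_*}\left(\frac{12\bar w}{k_0}+2\eta\right)=\frac{r_0+r}2.$$

Hence $\mathsf N(\tilde q)\le(r_0+r)/2<r$ on $[0,t_1)$.

By (11), $\dot x$ and $\dot q$ are bounded. Lemma 2(ii) therefore applies, and $\dot\zeta_i$ is bounded. By Properties 2.1 and 2.2, we can write $\dot s_i=M_i^{-1}\tau_i+\chi_i$, where $\|\chi_i\|\le\bar\chi$ for some constant $\bar\chi$. Put $\theta_i=\varphi_i^2-\|s_i\|^2$. Since $\beta_i\ge0$,

$$\frac12\frac d{dt}\|s_i\|^2\le-\frac{\|s_i\|^2}{\overline m\theta_i}-\frac{\beta_i\dot\beta_i}{\overline m}+\bar\chi\|s_i\|.\tag{12}$$

If $\theta_i\le\bar w^2/2$, then $\|s_i\|^2\ge\bar w^2/2$, so $\dot\theta_i\ge\bar w^2/(\overline m\theta_i)-c_5$ for a constant $c_5$. Thus $\theta_i$ is bounded away from zero.

Next, consider

$$V_i=\frac12\|s_i\|^2+\frac{(\beta_i-\overline m\bar\chi)^2}{2\overline m}.$$

Using (12) and $\|s_i\|-\dot\beta_i\le\exp(-t)$, we obtain

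$$\dot V_i\le-\frac{\|s_i\|^2}{\overline m\varphi_i(0)^2}+\bar\chi\exp(-t).$$

Hence $\beta_i$ and $\tau_i$ are bounded and $s_i$ is square integrable. If $t_1$ were finite, the solution would stay in a compact subset of $\mathcal O$, contradicting maximality. So $t_1=\infty$, and the distance bound follows from (2).

Finally, $\dot s_i$ is bounded, so Barbalat's lemma gives $s_i\to0$. If $\hat v_i-v_c-b_i\to0$, then $w\to0$, and (11) with Lemma 2(i) gives the ultimate bound. If also $e_{ij}\to0$, then $\epsilon\to0$ by Lemma 2(iii), and (11) gives $\tilde q\to0$ and $\dot{\tilde q}\to0$. ∎

### 3.3. Dense Formations

**Definition 2 (Uniform Domain).** A compact set $\Omega\subset\mathbb R^d$ is *$A$-uniform*, $A\ge1$, if any $y,y'\in\Omega$ are joined by a curve $\Gamma:[0,L]\to\Omega$, parametrized by arc length, such that

$$L\le A\|y-y'\|,\qquad B\big(\Gamma(s),\min\{s,L-s\}/A\big)\subset\Omega\quad(0\le s\le L).$$

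Convex bodies and closures of bounded Lipschitz domains are uniform. Dilating a set does not change $A$.

**Assumption 3.** There are $h>0$, $A,Q\ge1$ and $r\in(0,1)$ such that, with $R=128Ah/(1-r)^2$:

(a) The points $p_i$ lie in an $A$-uniform set $\Omega$ of diameter at least $R$. Every point of $\Omega$ is within distance $h$ of some $p_i$, and $\ell_*\ge h/Q$.

(b) Any two agents with $\ell_{ij}\le R$ are neighbors, or belong to the first and last of a chain of at most $Q$ triangles of $\mathcal G$. Consecutive triangles share an edge. In the target, each has longest side $L\le Qh$ and least altitude at least $rL+h/Q$.

Condition (b) holds if all pairs within distance $R$ are joined. For suitable $r$ and $Q$, it also holds for the nearest-neighbor lattice in Section 4. In both cases the degrees are bounded independently of $n$.

We need two elementary facts. First, the least altitude of a triangle equals its least width within its plane, and hence equals $\min_{v\ne0}\max_{i,j}\|\mathcal P_v(y_i-y_j)\|$, where the $y_i$ are its vertices. Consequently:

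**(F1)** Changing each side vector of a triangle by at most $\varepsilon$ decreases its least altitude by at most $\varepsilon$.

Second, call $H(y)=v+\lambda y$, with $v\in\mathbb R^d$ and $\lambda\in\mathbb R$, a *homothety* of slope $\lambda$. Then:

**(F2)** If two homotheties differ by at most $\varepsilon$ at two points $y_1,y_2$ with $\|y_1-y_2\|\ge l$, then their slopes differ by at most $2\varepsilon/l$, and their values at $y$ by at most $\varepsilon(1+2\|y-y_1\|/l)$.

**Lemma 3.** *Let $\{x_i\}_{i\in Y}$ be distinct points forming a set of diameter at most $L$, three of which form a triangle of least altitude at least $L/J$, where $J\ge1$. If $\|\mathcal P_{x_{ij}}u_{ij}\|\le\varepsilon$ for all distinct $i,j\in Y$, then some homothety $H$ satisfies $\|u_i-H(x_i)\|\le18J^3\varepsilon$ for all $i\in Y$.*

*Proof.* Label the triangle $1,2,3$. Subtracting a homothety does not change $\mathcal P_{x_{ij}}u_{ij}$, so we may assume $u_1=0$ and $u_2\perp x_{12}$. Then $\|u_2\|\le\varepsilon$. For distinct $k,i,j$, equation (1) and the triangle inequality give

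$$\|u_k\|\sin\angle(x_{ki},x_{kj})\le\|\mathcal P_{x_{ki}}u_k\|+\|\mathcal P_{x_{kj}}u_k\|\le2\varepsilon+\|u_i\|+\|u_j\|.\tag{13}$$

The angle of the triangle at $x_3$ has sine at least $1/J$, so $\|u_3\|\le3J\varepsilon$.

The triangle has area at least $L^2/(2J^2)$. For any other $k$, the three triangles that $x_k$ forms with its sides have at least this total area, as one sees by projecting onto its plane. One of them thus has area at least $L^2/(6J^2)$, and its angle at $x_k$ has sine at least $1/(3J^2)$. By (13), $\|u_k\|\le3J^2(3+3J)\varepsilon\le18J^3\varepsilon$. ∎

**Theorem 2.** *Under Assumption 3, Assumption 2 holds with $\alpha=1$, the same $r$, and*

$$K=C_0\log(2+\Lambda/h),$$

*where $C_0$ depends only on $r$, $A$ and $Q$.*

*Proof.* Below, $C$ denotes constants depending only on $r,A,Q$. Fix $x\in p+\mathcal U$ with $\mathsf S(x-p)\le r$, and $u\in\mathcal U$ with $\mathsf T_x(u)\le1$. By homogeneity, it suffices to show that $\mathsf S(u)\le C\log(2+\Lambda/h)$.

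*Step 1: The deformed formation.* Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Extend $p_i\mapsto x_i-p_i$ to an $r$-Lipschitz map $U$, and put $F(y)=y+U(y)$. By the contraction principle, $F$ is a bijection of $\mathbb R^d$. It multiplies distances by factors between $1-r$ and $2$.

Consequently, $\Omega'=F(\Omega)$ is $A'$-uniform with $A'=2A/(1-r)$, and each of its points is within $h'=2h$ of some $x_i$. Put

$$\rho_0=16A'h'=(1-r)R/2,\qquad D'=\operatorname{diam}\Omega'\ge2\rho_0.$$

Let $y\in\Omega'$ and $\rho_0\le\rho\le D'$. Join $y$ by a curve as in Definition 2 to a point at distance at least $\rho/2$. Then

$$B\big(\Gamma(\rho/4),\rho/(4A')\big)\subset\Omega'\cap B(y,\rho/2).$$

Inscribe an equilateral triangle in a great circle of this smaller ball, and replace its vertices by agents within distance $h'$. By (F1), we conclude:

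**(T)** $B(y,3\rho/4)$ contains a triangle of agents with least altitude at least $\rho/(4A')$.

For such $y$ and $\rho$, say that a homothety $H$ *fits* $B(y,\rho)$ if $\|u_i-H(x_i)\|\le C\rho$ for all agents in that ball. The constant in this definition is enlarged once in each of Steps 2–4.

Suppose that $H$ fits $B(y,\rho)$ and $H'$ fits $B(y',\rho')$. Suppose also that $\rho'\le2\rho$ and that the second ball contains all agents in $B(y,3\rho/4)$. By (T) and (F2), their slopes and values satisfy

$$|\lambda-\lambda'|\le C,\qquad\|H(v)-H'(v)\|\le C(\rho+\|v-y\|)\quad(v\in\mathbb R^d).\tag{14}$$

In Steps 2–4 we prove, for successively larger classes of pairs, that

$$\|\mathcal P_{x_{ij}}u_{ij}\|\le C(\|x_{ij}\|+\rho_0).\tag{15}$$

By (T) and Lemma 3, a ball can be fitted as soon as (15) holds for all pairs in it.

*Step 2: Short pairs.* Let $\|x_{ij}\|\le2\rho_0$, so that $\ell_{ij}\le R$. For neighbors, (15) follows from $\mathsf T_x(u)\le1$.

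Otherwise, take the chain in Assumption 3(b). By (F1), its triangles have least altitude at least $h/Q$ in the configuration $x$, and their sides are at most $2Qh$. Lemma 3 approximates $u$ on each triangle by a homothety with error at most $Ch$. Applying (F2) on the shared edges shows that the first homothety approximates both $u_i$ and $u_j$ within $Ch$. This proves (15). Thus every ball of radius $\rho_0$ centered in $\Omega'$ can be fitted.

*Step 3: Pairs joined by a segment in $\Omega'$.* Divide the segment by points $y_0=x_j,\dots,y_m=x_i$ into $m\le1+4\|x_{ij}\|/\rho_0$ pieces of length at most $\rho_0/4$. Let $H_k$, of slope $\lambda_k$, fit $B(y_k,\rho_0)$. Then

$$H_{k+1}(y_{k+1})-H_k(y_k)=(H_{k+1}-H_k)(y_{k+1})+\lambda_k(y_{k+1}-y_k).$$

The first term has norm at most $C\rho_0$ by (14), and $\mathcal P_{x_{ij}}$ annihilates the second. Summing over $k$ proves (15). Since balls are convex, every ball contained in $\Omega'$ with radius at least $\rho_0$ can be fitted.

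*Step 4: All pairs.* Join $x_i$ to $x_j$ by a curve $\Gamma$ as in Definition 2, of length $L\le A'\|x_{ij}\|$. Put

$$\rho(s)=\max\{\rho_0,\min\{s,L-s\}/A'\}.$$

By Steps 2 and 3, each ball $B(\Gamma(s),\rho(s))$ is fitted by some homothety $H_s$.

Set $s_0=0$ and $s_{k+1}=\min\{s_k+\rho(s_k)/4,L/2\}$, stopping at $s_m=L/2$. On $[0,L/2]$, the function $\rho$ is nondecreasing and 1-Lipschitz, so (14) applies to consecutive balls. Since $\|x_i-\Gamma(s_k)\|\le s_k\le A'\rho(s_k)$, it gives

$$\|H_{s_{k+1}}(x_i)-H_{s_k}(x_i)\|\le C\rho(s_k).$$

Every step but the last has length $\rho(s_k)/4$, so $\sum_{k<m}\rho(s_k)\le3L+\rho_0$. Hence

$$\|u_i-H_{L/2}(x_i)\|\le C(\|x_{ij}\|+\rho_0).$$

Starting from the other end gives the same bound for $j$, with the same homothety $H_{L/2}$. This proves (15) for all pairs.

Thus every ball $B(y,\rho)$ with $y\in\Omega'$ and $\rho_0\le\rho\le D'$ can be fitted. Choose a fitting homothety for each, and call its slope $\lambda(y,\rho)$.

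*Step 5: The slopes.* Repeatedly doubling the radius in (14) gives

$$|\lambda(y,\rho)-\lambda(y,\rho')|\le C\big(1+\log(\rho'/\rho)\big),\qquad\rho_0\le\rho\le\rho'\le D'.\tag{16}$$

Fix an agent $i$ and a leader $a$ with $\ell_{ia}\le\Lambda$. There is a second leader $a'$ with $\ell_{aa'}\le2\Lambda+3h$. This is clear if $\Omega\subset B(p_a,\Lambda+2h)$. Otherwise, connectedness provides a point of $\Omega$ at distance exactly $\Lambda+2h$ from $p_a$. Some leader lies within $\Lambda+h$ of that point, and it cannot be $a$.

Put $\rho_1=\max\{\rho_0,\|x_{aa'}\|\}$ and $\rho_2=\max\{\rho_1,\|x_{ia}\|\}$. Since $u_a=u_{a'}=0$ and $\|x_{aa'}\|\ge(1-r)h/Q$,

$$|\lambda(x_a,\rho_1)|\le C\rho_1/\|x_{aa'}\|\le C.$$

The ball $B(x_i,\min\{2\rho_2,D'\})$ contains all agents of $B(x_a,\rho_2)$, so the slopes of these two balls differ by at most $C$ by (14). Also, $\rho_2\le C(\Lambda+h)$. Applying (16) at $x_a$ and at $x_i$, we obtain

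$$|\lambda(x_i,\rho_0)|\le C\log(2+\Lambda/h).$$

It follows that $\|u_{ij}\|\le Ch\log(2+\Lambda/h)$ whenever $\|x_{ij}\|\le\rho_0$.

For an arbitrary pair, divide a curve as in Definition 2 into pieces of length at most $h'$, and replace the division points by agents within distance $h'$. This joins the pair by at most $1+A'\|x_{ij}\|/h'\le C\ell_{ij}/h$ steps, each of length at most $3h'\le\rho_0$. Summing gives $\|u_{ij}\|\le C\ell_{ij}\log(2+\Lambda/h)$, as required. ∎

### 3.4. The Limit of Collision Avoidance

We now consider any deterministic causal controller, possibly centralized, that uses the measurements (4). It may also know the target, the follower models, the initial state and the exact motion of the leaders, so we take $\hat v_i=v_c$.

**Definition 3 (Settling Controller).** Such a controller is *settling* if, when $e_{ij}=b_i=f_i=0$ and $\tilde q(0)=\dot{\tilde q}(0)=0$, the closed loop has a solution $q^0$ on $[0,\infty)$ with bounded velocities and inputs such that $q^0-q^*\to0$.

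The controller of Theorem 1 is settling.

**Lemma 4.** *Let $u\in\mathcal U$ and $\delta'<\delta$. Suppose that, for every $\vartheta\in[0,1]$, the points of $p+\vartheta u$ are distinct and its edge bearings are within $\delta'$ of those of $p$. Then, for every settling controller and every $\varepsilon>0$, there are perturbations satisfying Assumption 1, with $\|b_i\|\le\varepsilon$, and a closed-loop solution starting on the target such that $\tilde q(t)\to u$. For double-integrator followers, one can also take $\|f_i\|\le\varepsilon$.*

*Proof.* Fix a smooth function $\vartheta_1:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Put $\vartheta(t)=\vartheta_1(t/t_0)$ and define

$$q=q^0+\vartheta u,\qquad e_{ij}=\frac{q^0_{ij}}{\|q^0_{ij}\|}-\frac{q_{ij}}{\|q_{ij}\|},\qquad b_i=-\dot\vartheta u_i.$$

Define $f_i$ by requiring that $q$ satisfy (3) with the input of the unperturbed run. The measurements (4) along $q$ coincide with those of that run. The controller therefore produces the same input, and $q$ is a closed-loop solution with $\tilde q\to u$.

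It remains to check the bounds. The perturbations vanish before $t_0$. Since $q^0-q^*\to0$ and the segment from $p$ to $p+u$ is compact, a large $t_0$ ensures that, after $t_0$, distances are bounded below and $\|e_{ij}\|\le\delta$. Bounded velocities then make $e_{ij}$ Lipschitz. Properties 2.1 and 2.2 show that $\ddot q^0$, and hence $f_i$, is bounded. Finally, $b_i=O(1/t_0)$, so we may arrange $\|b_i\|\le\min\{\varepsilon,\bar w\}$. For double integrators, $f_i=\ddot\vartheta u_i=O(1/t_0^2)$. ∎

**Proposition 1.** *Consider any target and any graph. Let follower $i$ be at distance $\Lambda$ from its nearest leader in the target, and suppose that $\ell_{ij}\le\ell$ for some $j\ne i$, where $\gamma<\ell<\Lambda$. If*

$$\delta>\frac{\log(\ell/\gamma)}{2\log(\Lambda/\ell)},\tag{17}$$

*then, for every settling controller, perturbations as in Lemma 4 produce $\|q_{ij}(t)\|<\gamma$ for all large $t$.*

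*Proof.* Choose $\omega$ with $\log(\ell/\gamma)/\log(\Lambda/\ell)<\omega<2\delta$. Place the origin at $p_i$ and define

$$F(y)=\min\{1,\|y\|/\Lambda\}^{\omega}\,y,\qquad u_k=F(p_k)-p_k.$$

The map $F$ is Lipschitz and fixes every leader, so $u\in\mathcal U$.

Outside $B(0,\Lambda)$, its derivative $F'$ is $I_d$. For $0<\|y\|<\Lambda$, the derivative is a positive multiple of $I_d+\omega yy^T/\|y\|^2$. In both cases, every unit vector $v$ satisfies

$$v^TF'v>0,\qquad\|\mathcal P_vF'v\|\le\frac\omega2\,v^TF'v.$$

Integrate these inequalities along the segment from $p_l$ to $p_k$, with $v=p_{kl}/\ell_{kl}$. The segment contains at most three exceptional points, so $F(p_k)-F(p_l)$ lies in the convex cone

$$\{y:v^Ty>0,\ \|\mathcal P_vy\|\le\tfrac\omega2v^Ty\}.$$

This cone also contains $p_{kl}$, and hence $p_{kl}+\vartheta u_{kl}$ for all $\vartheta\in[0,1]$. Thus the points remain distinct, and every bearing changes by at most $\arctan(\omega/2)\le\omega/2<\delta$.

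Lemma 4 applies, and the limiting distance between $i$ and $j$ is at most $\ell(\ell/\Lambda)^\omega<\gamma$. ∎

We can now answer Problem 1 for dense formations.

**Theorem 3.** *Suppose that Assumption 3 holds. Let $0<\gamma\le(1-r)\ell_*$ and $0<r_0<r$.*

*(i) Suppose that*

$$\delta\le\frac{r_0}{6C_0\log(2+\Lambda/h)}.$$

*Then, under Assumption 1, the distributed law (7), (10) with $\alpha=1$ keeps all inter-agent distances above $\gamma$ whenever $\mathsf S(\tilde q(0))\le r_0$. This includes all initial states with $\max_i\|\tilde q_i(0)\|\le r_0\ell_*/2$ and arbitrary velocities. The boundedness and convergence conclusions of Theorem 1 also hold.*

*(ii) Suppose that $\Lambda>3h$ and*

$$\delta>\frac{\log(3h/\gamma)}{2\log(\Lambda/(3h))}.$$

*Then no settling controller maintains the distance $\gamma$ for all perturbations satisfying Assumption 1. This remains true if the graph is complete, the agents start on the target, and the velocity bias is restricted to an arbitrarily small positive bound.*

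*Proof.* Part (i) follows from Theorems 1 and 2.

For (ii), choose a follower $i$ attaining $\Lambda$. Since $\Omega$ is connected and has diameter greater than $4h$, it contains a point at distance $2h$ from $p_i$. An agent $j$ within distance $h$ of that point satisfies $j\ne i$ and $\gamma<\ell_{ij}\le3h$. Apply Proposition 1 with $\ell=3h$. ∎

**Remark 3.** Packing balls of radius $\ell_*/2$ gives $n\le n_l(1+2\Lambda/\ell_*)^d$. Since $\Omega$ is connected and covered by $n$ balls of radius $h$, we also have $\Lambda\le2hn$. Hence, with $d,r,A,Q,n_l$ and $\gamma/h$ fixed, the threshold is $\Theta(1/\log n)$. If Assumption 3 holds with $r=1-\gamma/\ell_*$, part (i) allows any initial error radius below $(\ell_*-\gamma)/2$. When a closest pair consists of followers, every larger radius contains unsafe initial states.

The same arguments determine the tolerance for small distortion without any density assumption.

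**Proposition 2.** *Let the formation be localizable and $0<r\le1/3$. If $\delta\le r/(24\kappa)$, then, under Assumption 1, the law (7), (10) with $\alpha=\kappa$ and $r_0=r/2$ maintains $\mathsf S(\tilde q)<r$ whenever $\mathsf T_p(\tilde q(0))\le r/(2\kappa)$. If $\delta>3r/(2\kappa)$, no settling controller maintains $\mathsf S(\tilde q)\le r$ for all perturbations satisfying Assumption 1, even when started on the target.*

*Proof.* The first claim follows from Lemma 1 and Theorem 1.

For the second, note that $\delta>r/((1-r)\kappa)$. Choose $r'\in(r,1)$ such that $\delta':=r'/((1-r')\kappa)<\delta$. By compactness, there is $u\in\mathcal U$ with $\mathsf S(u)=r'$ and $\mathsf T_p(u)=r'/\kappa$. Along $p+\vartheta u$, $\vartheta\in[0,1]$, the points remain distinct and each edge turns by an acute angle with tangent at most $\delta'$. Lemma 4 gives a solution with $\mathsf S(\tilde q)\to r'>r$. ∎

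**Remark 4.** The gain $k_0$ in Theorem 3 does not depend on $n$, but the bounds on the inputs and observer weights may. The design uses continuous, instantaneous communication. The impossibility results concern worst-case errors and settling controllers. They do not cover range sensors, or controllers that maneuver indefinitely in order to infer range by parallax.

## 4. An Example

Let the target consist of the points of the unit triangular lattice in a lattice hexagon of side $N$, so that $n=3N^2+3N+1$. Each agent senses its at most six nearest neighbors. Place one leader at a corner and the other at the adjacent point on the main diagonal. Then $\ell_*=1$ and $\Lambda=2N-1$. Take $\gamma=0.8$.

For all large $N$, Assumption 3 holds with $h=1$, $r=0.2$ and constants $A,Q$ independent of $N$. Indeed, the hexagons are dilates of one convex body, agents within distance $R$ are joined by chains of boundedly many lattice triangles, and these triangles have altitude $\sqrt3/2>r$.

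With $r_0=0.18$, Theorem 3 allows every follower an initial position error of $0.09$ and every edge a bearing error of $c/\log N$, where $c>0$ does not depend on $N$. In comparison, if all followers have initial errors of equal size, the condition of Cheng et al. (2025) requires that size to be at most $0.2/\sqrt{n(n-2)}$, even with exact measurements.

In the other direction, Proposition 1 with $\ell=1$ shows that no settling controller tolerates $\delta>\log(1.25)/(2\log(2N-1))$.

| $N$ | $n$ | Upper bound on the tolerable $\delta$ |
|---|---|---|
| 10 | 331 | 0.0379 (about 2.2°) |
| 100 | 30,301 | 0.0211 (about 1.2°) |
| 1000 | 3,003,001 | 0.0147 (about 0.84°) |

The constant $c$ obtained from the proof of Theorem 2 is not optimized, so these figures are not design values.

## 5. Conclusion

For dense formations and settling controllers, the tolerable worst-case bearing error is of order $1/\log(\Lambda/h)$. A distributed law with short-range sensing attains this order for uncertain Euler–Lagrange followers under bounded disturbances, and the admissible initial position error of each follower does not shrink as the formation grows. The obstruction is a slow radial compression, which changes short distances by a fixed factor while changing every bearing by only $O(1/\log(\Lambda/h))$.

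The optimal constant, and the effects of input saturation and communication delays, are not determined here.
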